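\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\fl}{\rightsquigarrow}
\newcommand{\bifl}{\leftrightsquigarrow}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ask}{\mathit{ask}}
\newcommand{\dl}{\mathrm{dl}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pd}{\mathcal{P}_d}
\newcommand{\Hist}{\mathcal{H}}

\begin{document}

\title{Non-Interference Control of Deterministic Timed Systems:\\
A Dichotomy over All Flow Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Benattar, Cassez, Lime and Roux showed how to compute the largest
sub-system of a deterministic timed automaton that satisfies Strong
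Non-deterministic Non-Interference (SNNI) for two security levels. We
study this problem for an arbitrary, possibly intransitive, flow policy.
SNNI is extended by means of the intransitive purge, and controllers must
allow time to progress. We give a decidable graph condition that divides
all finite policies into \emph{tame} and \emph{wild} ones. For each fixed
tame policy, the control problem for deterministic timed automata is
EXPTIME-complete, and the largest solution, if there is any, is a
computable deterministic timed automaton. For each wild policy, the problem
is undecidable, although verification remains in PSPACE. All transitive
policies, all acyclic policies and the downgrader policy are tame. A
one-way ring of three domains is wild. We also exhibit a policy for which
control is undecidable for finite automata with marked states.
\end{abstract}

\begin{IEEEkeywords}
Intransitive Non-Interference, Timed Automaton, Control, Synthesis,
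Decidability
\end{IEEEkeywords}

\section{Introduction}

A secure system seldom consists of just one secret part and one public
part. It has compartments, guards that release selected data, and
components that talk to some neighbors and not to others. Such a design is
described by a \emph{flow policy}: a directed graph whose vertices are
security domains and whose edges are the permitted flows of information.
The graph need not be transitive. Secret data may be allowed to reach the
public through a guard, but not directly.

\emph{Non-interference}~\cite{GM82} gives a meaning to such a graph. To
\emph{purge} an execution for a domain $u$ is to erase the events that have
no permitted chain of influence to $u$~\cite{HY87,Rushby92}. We call a
system SNNI for the policy if, whenever it can perform an execution ending
with an action of $u$, it can also perform the purge of that execution for
$u$, with the same timestamps. For two levels, this is the property SNNI
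of~\cite{FG01} in its timed form~\cite{GMR07}.

The \emph{verification problem} asks whether a given system has this
property. The \emph{control problem} asks whether the property can be
obtained by disabling controllable actions and imposing deadlines, without
stopping time. The \emph{synthesis problem} asks for the largest sub-system
that can be obtained in this way.

Control is delicate because the requirement refers to the controlled system
itself. A purged execution must be kept by the controller. The environment
can then extend it, the extension must be purged for another domain, and so
on. With two levels there is a single non-trivial purge, and it is
idempotent. With a general policy, successive purges may go on erasing
events. We determine exactly for which policies the problem can still be
solved.

\smallskip
\noindent\textbf{\itshape Related Work.}
Our starting point is the work of Benattar, Cassez, Lime and
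Roux~\cite{BCLR15}. For two levels, they compute the most permissive SNNI
controller in exponential time, by solving a sequence of safety games on
the product of the system with a copy of itself. They assume that the
system without its high-level edges is deterministic. Some such assumption
is needed, since SNNI verification is undecidable for general timed
automata~\cite{GMR07}. We assume that the whole system is deterministic.

For intransitive policies, verification is well studied in the untimed
setting. Purge-based security of finite systems is
decidable~\cite{HLLMY05}, and in fact in polynomial time~\cite{EMSW11}.
Three-level variants are decidable for Petri nets~\cite{BDG10}. Yeddes, Lin
and Ben Hadj-Alouane~\cite{YLH09} use supervisory control to enforce
intransitive non-interference in untimed systems with three levels. Recent
work on timed security control, such as~\cite{ADL26}, deals with opacity.
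We know of no earlier classification of policies by the decidability of
control.

Decidability also depends on a graph in distributed
synthesis~\cite{PR90,FS05}. There, the obstacle is that several controllers
have different information. Here there is one controller, and it observes
everything.

\smallskip
\noindent\textbf{\itshape Our Contribution.}
We define \emph{tame} and \emph{wild} policies by a decidable condition on
the graph (Definition~\ref{def-wild}). For deterministic timed automata and
a fixed policy, we prove the following.
\begin{enumerate}
\item If the policy is tame, control is EXPTIME-complete. When a solution
exists, the largest one is a deterministic timed automaton that can be
built in exponential time (Theorem~\ref{thm-tame}).
\item If the policy is wild, control is undecidable. Moreover, some systems
have a solution but none that is a deterministic timed automaton
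(Theorem~\ref{thm-wild}).
\item For one policy with eight domains, control is undecidable without
clocks, when the controller must be able to reach a marked state
(Theorem~\ref{thm-finite}).
\end{enumerate}
The criterion is simplest when the policy has a \emph{public} domain, that
is, one that flows to all the others and receives from none. Control is
then decidable if and only if every cycle of the policy contains a domain
that may flow wherever any member of the cycle may flow
(Proposition~\ref{prop-cycles}).

Our algorithm takes from~\cite{BCLR15} the idea of running copies of the
system on purged executions. Keeping a bounded family of nested views is
also reminiscent of the gossip automaton~\cite{MS97}. Two new ingredients
are needed. The first is a finiteness theorem for the compositions of
purges that matter under a tame policy. The second is a game in which the
controller announces how long each copy will be allowed to wait. The timed
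undecidability proof uses the encoding of Alur and Dill~\cite{AD94}, which
places matching cells one time unit apart. Its new feature is that purges
do the checking, so that the system can be deterministic.

\smallskip
\noindent\textbf{\itshape Organization of the paper.}
Section~\ref{sec-prelim} fixes notation. Section~\ref{sec-def} defines SNNI
for a policy and the two classes of policies. Section~\ref{sec-verif} deals
with verification. Section~\ref{sec-tame} states the control problem and
solves it for tame policies. Section~\ref{sec-wild} contains the
undecidability results, and Section~\ref{sec-concl} concludes.

\section{Preliminaries}\label{sec-prelim}

A \emph{history} over a finite alphabet $\Sigma$ is a pair $x=(w,t)$, where
$w=(a_1,t_1)\cdots(a_n,t_n)$ is a sequence of \emph{events} with
$a_i\in\Sigma$ and real \emph{timestamps} $0\le t_1\le\dots\le t_n\le t$.
We call $t$ the \emph{date} of $x$. The initial history is
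$x_0=(\varepsilon,0)$. A history can be extended by a delay $\delta\ge0$ or
by an action $a$:
\[
x+\delta=(w,t+\delta),\qquad x\cdot a=(w(a,t),t).
\]
If $y$ is obtained from $x$ by finitely many such steps, then $y$ is an
\emph{extension} of $x$, and $x$ is a \emph{prefix} of $y$.

\begin{definition}[Deterministic timed automaton (DTA)]
A DTA $A=(Q,q_0,X,\Sigma,E,\mathit{Inv})$ has finite sets $Q$ of locations,
$X$ of clocks and $E$ of edges, and an initial location $q_0$. An edge has
a source, a guard, an action in $\Sigma$, a set of clocks to reset and a
target. Guards are conjunctions of comparisons of a clock with a natural
number. The invariant $\mathit{Inv}(q)$ is a conjunction of strict or
non-strict upper bounds on clocks. Distinct edges with the same source and
action have disjoint guards.
\end{definition}

The semantics is the usual one~\cite{AD94,BCLR15}. A \emph{state} is a
location together with a clock valuation that satisfies its invariant. The
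initial state $s_0$ is $q_0$ with all clocks at zero. We write $s+\delta$
for the state reached from $s$ by a delay that the invariant permits. We
write $\Hist(A)$ for the set of histories that $A$ can perform, and $A(x)$
for the state reached by $x\in\Hist(A)$. Constants are written in binary,
and $M\ge1$ is an integer bound on them.

\section{Non-Interference for Arbitrary Policies}\label{sec-def}

\subsection{Purges and SNNI}

A \emph{policy} is a reflexive relation $\fl$ on a finite non-empty set $D$
of \emph{domains}. Each action $a$ has a domain $\dom(a)$. A set
$S\subseteq D$ \emph{sees} $d$ if $d\fl u$ for some $u\in S$.

A \emph{chain} in a word is a non-empty sequence of positions
$i_1<\dots<i_r$ whose domains satisfy $d_{i_1}\fl\dots\fl d_{i_r}$. The
\emph{purge} $p_S$ keeps the positions from which some chain leads to a
position whose domain is seen by $S$, and erases the others. Applied to a
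history, it changes neither the remaining timestamps nor the date. Thus
$p_S(x+\delta)=p_S(x)+\delta$ and, for $d=\dom(a)$,
\begin{equation}\label{eq-purge}
p_S(x\cdot a)=
\begin{cases}
p_{S\cup\{d\}}(x)\cdot a&\text{if $S$ sees $d$,}\\
p_S(x)&\text{otherwise.}
\end{cases}
\end{equation}
The map $p_u=p_{\{u\}}$ is the intransitive purge of~\cite{HY87,Rushby92}.

\begin{definition}[SNNI]
A set $K$ of histories is \emph{SNNI} for the policy if $x\cdot a\in K$
implies $p_{\dom(a)}(x)\cdot a\in K$.
\end{definition}

Note that $p_d(x)\cdot a=p_d(x\cdot a)$ when $d=\dom(a)$. For a transitive
policy, $p_u$ is the projection onto the domains that flow to $u$. In
particular, for the policy $\mathit{Low}\fl\mathit{High}$, the set
$\Hist(A)$ is SNNI exactly when $A$ is SNNI in the sense of~\cite{BCLR15}.
As in that paper, the requirement is an implication. An action that is
possible after the purged history need not be possible after the original
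one.

\subsection{Tame and Wild Policies}

A non-empty set $Z\subseteq D$ is \emph{strongly connected} if the graph
that the policy induces on $Z$ is. A set $S$ is \emph{rooted} if it has a
member, called a root, that every member reaches by a path inside $S$. If
$S$ is rooted and sees $d$, then $S\cup\{d\}$ is rooted.

\begin{definition}[Relay]
A \emph{relay} from $m_0$ to $m_n$, with $n\ge0$, is a sequence
\[
m_0\xrightarrow{S_1}m_1\xrightarrow{S_2}\cdots\xrightarrow{S_n}m_n
\]
of domains $m_i$ and rooted sets $S_i$ such that, for $1\le i\le n$, we
have $m_i\in S_i$, and either $m_i=m_{i-1}$ or $S_i$ does not see
$m_{i-1}$. It is \emph{closed} if $m_n=m_0$.
\end{definition}

A relay describes how a message at the end of a history can outlive a
series of purges. Before step $i$, the message is carried by an event of
domain $m_{i-1}$. The purge either keeps this event, or erases it and keeps
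a later event of domain $m_i$ that repeats the message. Meanwhile, the
earlier part of the history undergoes $p_{S_i}$.

\begin{definition}[Wild and tame policies]\label{def-wild}
A policy is \emph{wild} if there are a strongly connected set $Z$ and a
closed relay with sets $S_1,\dots,S_n$ such that every $S_i$ sees some
member of $Z$, but no member of $Z$ is seen by all the $S_i$. Otherwise it
is \emph{tame}.
\end{definition}

In a wild policy, a long chain that runs through $Z$ behaves like a stack.
The relay pops it a few events at a time, and the message survives.
Wildness is decidable: for each $Z$, it suffices to inspect the strongly
connected components of the finite graph of relay steps whose sets see a
member of $Z$.

There is often a simpler test. The \emph{audience} of $d$ is
$\{u\mid d\fl u\}$. A member of $Z$ is \emph{most public} in $Z$ if its
audience contains that of every member of $Z$.

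\begin{proposition}\label{prop-cycles}
If every simple cycle of a policy has a most public member, then the policy
is tame. The converse holds if the policy has a public domain.
\end{proposition}

\begin{IEEEproof}
Let $Z$ be strongly connected, and choose $z\in Z$ whose audience is
maximal for inclusion. Let $Y$ consist of the members of $Z$ whose audience
is included in that of $z$. If $Y\ne Z$, there is a flow $y\fl y'$ with
$y\in Y$ and $y'\in Z\setminus Y$. Then $z\fl y'$, so $z$ and $y'$ lie on a
simple cycle in $Z$. By maximality, the most public member of that cycle
has the same audience as $z$. This gives $y'\in Y$, a contradiction. Hence
$z$ is most public in $Z$, and every set that sees a member of $Z$ sees
$z$. The policy is therefore tame.

Conversely, let $\ell$ be public, and let $Z$ be a simple cycle without a
most public member. Then $\ell\notin Z$. For each $z\in Z$, choose $u_z$
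such that $\{u_z\}$ sees a member of $Z$ but not $z$. The sets
$\{\ell,u_z\}$ are rooted and have the same property. They form a closed
relay in which every $m_i$ is $\ell$, so the policy is wild.
\end{IEEEproof}

\begin{example}
By Proposition~\ref{prop-cycles}, the following policies are tame:
transitive policies; policies with no cycles other than loops; the
downgrader policy on $\{\mathit{High},\mathit{Guard},\mathit{Low}\}$, which
forbids only the flow from $\mathit{High}$ to $\mathit{Low}$; and the
two-way line $a\bifl b\bifl c$.
\end{example}

\begin{example}
The ring $a\fl b\fl c\fl a$ is wild: take $Z=\{a,b,c\}$ and the relay
$a\xrightarrow{\{c\}}c\xrightarrow{\{b\}}b\xrightarrow{\{a\}}a$. The
two-way line $u\bifl a\bifl b\bifl v$ is also wild: take $Z=\{a,b\}$ and
the relay $u\xrightarrow{\{v\}}v\xrightarrow{\{u\}}u$.
\end{example}

\begin{example}
On $\{a,b,u,v\}$, allow all flows except $a\fl v$ and $b\fl u$. The only
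strongly connected set without a most public member is $\{a,b\}$. Every
non-empty set sees $u$ and $v$, so a closed relay stays at $u$, stays at
$v$, or stays within $\{a,b\}$. In each case, its sets all see $a$ or all
see $b$. This policy is tame, so the converse in
Proposition~\ref{prop-cycles} needs its hypothesis.
\end{example}

\section{Verification of SNNI}\label{sec-verif}

From now on the policy is fixed. It is not part of the input.

\begin{proposition}\label{prop-verif}
For every policy, deciding whether $\Hist(A)$ is SNNI for a given DTA $A$
is in PSPACE.
\end{proposition}

\begin{IEEEproof}
We look for a history $x\cdot a\in\Hist(A)$ whose purge for $\dom(a)$ is
not in $\Hist(A)$. Equation~\eqref{eq-purge} attaches a set of domains to
each position, from right to left. A finite automaton can guess these sets
from left to right and check each against the next. It then knows which
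events are kept. Run one copy of $A$ on all events and a second copy on the
kept events. In the second copy, test the invariants only when an event is
read, and send every failure to a sink. A counterexample exists if and only
if this product can complete a correct guess with the second copy in the
sink. Reachability in timed automata is in PSPACE~\cite{AD94}.
\end{IEEEproof}

\section{The SNNI Control Problem}\label{sec-tame}

A \emph{plant} is a DTA $A$ together with the map $\dom$, a partition of
$\Sigma$ into \emph{controllable} and \emph{uncontrollable} actions, and a
set of \emph{marked} locations.

\begin{definition}[Solution]
A \emph{solution} for $A$ is a non-empty prefix-closed set
$K\subseteq\Hist(A)$ with the following properties.
\begin{itemize}
\item[(C)] If $x\in K$, $a$ is uncontrollable and $x\cdot a\in\Hist(A)$,
then $x\cdot a\in K$.
\item[(L)] Every $x\in K$ has an extension in $K$ that uses only delays and
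controllable actions, lasts at least one more time unit, and ends in a
marked location.
\item[(S)] $K$ is SNNI.
\end{itemize}
The control problem, \emph{SNNI-CP}, asks whether a given plant has a
solution.
\end{definition}

\subsection{Preliminary Remarks}

A solution describes a controller. It enables $a$ after $x$ when
$x\cdot a\in K$, and it lets time pass as long as the history stays in $K$.
Its deadlines may be strict or non-strict.

Condition (L) prevents the controller from obtaining security by stopping
time. When all locations are marked, it says only that the controller can
always make time diverge if the environment stays silent. Marked locations
allow a non-blocking requirement to be added, in the style of~\cite{RW87}.

Any union of solutions is a solution. So a plant that has a solution has a
largest one, which we denote by $K^*$. We put $K^*=\varnothing$ if there is
no solution.

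\begin{proposition}\label{prop-hard}
For every policy, SNNI-CP is EXPTIME-hard.
\end{proposition}

\begin{IEEEproof}
A countdown game has finitely many transitions $(q,j,q')$, with $j\ge1$ in
binary. In position $(q,r)$, Player~1 picks a number $j\le r$ that labels a
transition from $q$. Player~2 picks such a transition $(q,j,q')$, and the
play moves to $(q',r-j)$. Deciding whether Player~1 can force $r=0$ from a
given position $(q_0,n)$ is EXPTIME-complete~\cite{JLS08}.

We build a plant with all locations marked and all actions in one domain,
so that (S) is vacuous. It has clocks $y$ and $z$, and $z$ is never reset.
Every location except a sink has the invariant $z\le n$. Location $q$ also
has the invariant $y\le0$. From $q$, a controllable action leads to the
sink if $z=n$. For each available $j$, another controllable action leads to
a location $(q,j,q')$, for some fixed transition with that source and
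label. This location has the invariant $y\le j$, and uncontrollable actions
can replace $q'$ by any other $j$-successor of $q$. When $y=j$, a
controllable action resets $y$ and enters $q'$.

A winning strategy of Player~1 yields a solution. Conversely, in a solution
the sink must always be reachable by delays and controllable actions. By
(C) and induction on $r$, whenever a solution visits $q$ with $z=n-r$, the
position $(q,r)$ is winning.
\end{IEEEproof}

\subsection{Compositions of Purges}

A composition of purges selects a set of positions in each word of $D^*$.
We identify two compositions if they always select the same positions, and
we call the resulting objects \emph{selectors}. Selectors act on histories
in the obvious way. We write $gf$ for $g\circ f$.

The selector of a relay with sets $S_1,\dots,S_n$ is
$p_{S_n}\cdots p_{S_1}$. Let $\F(m,m')$ be the set of selectors of relays
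from $m$ to $m'$, and put
\[
\F(m)=\bigcup_{m'}\F(m,m'),\qquad \F=\bigcup_m\F(m).
\]
Relays can be concatenated, so $f\in\F(m,m')$ and $g\in\F(m')$ imply
$gf\in\F(m)$. Let $\Pd$ be the monoid generated by the purges $p_S$ with
$S$ rooted and $d\in S$. It contains $\id$ and $p_d$, and it is included in
$\F(d,d)$.

By~\eqref{eq-purge}, for each selector $f$ and domain $d$ there is a
selector $f^d$ that selects in a word $w$ those positions of $w$ that $f$
selects in $wd$. For actions $a$ of domain $d$, one of two cases holds for
all $x$. Either $f(x\cdot a)=f^d(x)\cdot a$, and we say that $f$
\emph{keeps} $d$. Or $f(x\cdot a)=f^d(x)$, and $f$ \emph{drops} $d$. The
selector $gf$ keeps $d$ if and only if both $f$ and $g$ do, and
\begin{equation}\label{eq-comp}
(gf)^d=\begin{cases}g^df^d&\text{if $f$ keeps $d$,}\\
gf^d&\text{if $f$ drops $d$.}\end{cases}
\end{equation}
Every $l\in\Pd$ keeps $d$ and satisfies $l^d=l$.

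\begin{lemma}\label{lem-deriv}
Let $f\in\F(m,m')$. If $f$ keeps $d$, then $f^d\in\Pd$. If $f$ drops $d$,
then $f^d\in\F(d,m')$.
\end{lemma}

\begin{IEEEproof}
Take a relay for $f$, with domains $m_0,\dots,m_n$ and sets
$S_1,\dots,S_n$. If all the sets see $d$, then $f$ keeps $d$, and $f^d$ is
the composition of the purges $p_{S_i\cup\{d\}}$. Otherwise, let $S_j$ be
the first set that does not see $d$. Then $f$ drops $d$, and $f^d$ is the
selector of the relay
\[
d\xrightarrow{S_1\cup\{d\}}d\ \cdots\xrightarrow{S_{j-1}\cup\{d\}}d
\xrightarrow{S_j}m_j\ \cdots\xrightarrow{S_n}m_n .
\]
\end{IEEEproof}

The next lemma is the only place where tameness is used.

\begin{lemma}\label{lem-finite}
If the policy is tame, then $\F$ is finite.
\end{lemma}

\begin{IEEEproof}
Fix a word $w\in D^*$ and a relay with domains $m_0,\dots,m_n$ and sets
$S_1,\dots,S_n$. Let $I_j$ be the set of positions of $w$ that remain after
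the first $j$ purges. These sets decrease with $j$. By induction on $j$, if
a chain of $w$ ends in $I_j$, then it lies entirely in $I_j$. We first show
that the sequence $(I_j)$ takes at most $(|D|+1)^{|D|}$ values.

Call a domain $d$ \emph{steady} on an interval of indices if the positions
of domain $d$ in $I_j$ are the same for all $j$ in the interval. Suppose
that all domains of a set $\Phi\ne D$ are steady on $[i_0,i_1]$. We split
this interval into at most $|D|+1$ intervals, on each of which some domain
outside $\Phi$ is steady too.

Let $Z$ be a terminal strongly connected component of the graph induced on
$D\setminus\Phi$. Every flow that leaves $Z$ thus enters $\Phi$. Suppose
first that, for some $j\in(i_0,i_1]$, the set $S_j$ sees no member of $Z$,
and take the least such $j$. Consider a position of $I_j$ with domain in
$Z$. It starts a chain in $I_j$ that leaves $Z$, and so it has a chain to a
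position of $I_j$ with domain in $\Phi$. The latter position belongs to
$I_{i_1}$, hence so does the former. All members of $Z$ are therefore
steady on $[j,i_1]$.

It remains to split $[i_0,j-1]$, or all of $[i_0,i_1]$ if there is no such
$j$. Start a block at the first index $i$ not yet covered, and end it at
the last index $i'$ of this range with $m_{i'}=m_i$. Different blocks start
with different domains, so there are at most $|D|$ blocks. The steps
$i+1,\dots,i'$ form a closed relay whose sets all see a member of $Z$. By
tameness, some $z\in Z$ is seen by all of them. These steps erase no
position of domain $z$, so $z$ is steady on the block.

After at most $|D|$ rounds of splitting, all domains are steady on every
interval. This proves the bound.

Let $O(w)$ be the family of the sets that members of $\F$ select in $w$. If
we omit the steps that change nothing, each of these sets is obtained by at
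most $(|D|+1)^{|D|}$ purges. Hence $|O(w)|\le b$ for some $b$ independent
of $w$. Make $O(w)$ into a graph whose initial vertex is the set of all
positions. It has an edge labeled $S$ from $I$ to $I'$ whenever applying
$p_S$ to the subword at $I$ leaves $I'$. Every relay follows a unique path
in this graph, which ends at the set that the relay selects. As $w$ varies,
only finitely many such graphs occur up to isomorphism, say
$G_1,\dots,G_r$. Two relays that end at the same vertex in each $G_i$ have
the same selector. Thus $|\F|\le b^r$.
\end{IEEEproof}

For a fixed tame policy, the set $\F$, its products and the maps
$f\mapsto f^d$ form a finite table that does not depend on the plant.

\subsection{Deadlines in the Largest Solution}

Given a sequence of events $w$, call $0$ and the timestamps of $w$ its
\emph{origins}. An instant is \emph{critical} for $w$ if it equals
$\rho+n$ for an origin $\rho$ and an integer $0\le n\le M$.

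\begin{lemma}\label{lem-deadline}
If $(w,t)\in K^*$ for some $t$, then $\sup\{t\mid(w,t)\in K^*\}$ is
infinite or critical for $w$.
\end{lemma}

\begin{IEEEproof}
Suppose that the supremum $\theta$ is finite and not critical. It then
exceeds every origin. Choose $t<\theta<t'$ such that $(w,t)\in K^*$ and
$[t,t']$ contains no critical instant. We build a solution that contains
$(w,t')$, which is a contradiction.

Call an origin $\rho$ \emph{recent} if $\rho+M>t'$. Every other origin
satisfies $\rho+M<t$. Let $\Psi$ be the set of increasing bijections
$\varphi$ of $\mathbb{R}$ that fix the recent origins and satisfy
\[
\varphi(\tau+1)=\varphi(\tau)+1\ \text{ for all }\tau,
\qquad \varphi(t)\in[t,t'].
\]
If $\rho$ is recent, then $\rho+\mathbb{Z}$ does not meet $[t,t']$. So
$\varphi(t)$ takes every value in $[t,t']$ as $\varphi$ ranges over $\Psi$.

Let $G$ be the set of histories of $K^*$ whose date is at least $t$ and
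whose timestamps below $t$ are all origins of $w$. For $y\in G$ and
$\varphi\in\Psi$, define $y^\varphi$ by applying $\varphi$ to the date of
$y$ and to its timestamps that are at least $t$.

The plant takes the same edges on $y^\varphi$ as on $y$, and it enables the
same actions at the end. To see this, consider a clock that was last reset
at $\rho$ and is read at $\tau\ge t$. If $\rho\ge t$ or $\rho$ is recent,
its new value is $\varphi(\tau)-\varphi(\rho)$, which compares with every
integer as $\tau-\rho$ does. Otherwise, its old and new values both exceed
$M$. Finally, no constraint changes its truth value during the inserted
delay from $t$ to $\varphi(t)$.

Let $K=K^*\cup\{y^\varphi\mid y\in G,\ \varphi\in\Psi\}$. A prefix of
$y^\varphi$ with date below $t$ is a prefix of $y$. Any other prefix has
the form $z^\psi$, where $z\in G$ is a prefix of $y$ and $\psi\in\Psi$. So
$K$ is prefix-closed. An extension or a purge of a member of $G$ is in $G$
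as soon as it is in $K^*$. The map $y\mapsto y^\varphi$ commutes with
purges and with appending an action, and it preserves the relation ``at
least one time unit later''. Hence $K$ inherits (C), (L) and (S) from
$K^*$. It is a solution, and it contains $(w,t')$.
\end{IEEEproof}

\subsection{Algorithm for Tame Policies}

In this subsection the policy is tame. After a history $x$, we keep one
copy of the plant for each history $f(x)$ with $f\in\F$. The last event of
$f(x)$ may be very old, and the copies needed to decide how long $f(x)$ may
wait may no longer be available. We therefore make the controller announce
this waiting time when the event occurs. The announcement is checked at
that moment and trusted afterwards.

A \emph{promise} is either $\bot$ or a pair $(s,J)$. Here $s$ is a state,
and $J$ is an interval of delays permitted from $s$ such that $0\in J$ and
either $J=[0,\infty)$ or $J\subseteq[0,M]$. We put $\bot+\delta=\bot$ and
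\[
(s,J)+\delta=\begin{cases}
(s+\delta,\ \{\delta'\ge0\mid\delta+\delta'\in J\})&\text{if }\delta\in J,\\
\bot&\text{otherwise.}\end{cases}
\]
Promises with the same state are ordered by inclusion of their intervals,
and $\bot$ is below all of them. Maps into promises are ordered pointwise.

A \emph{configuration} is a map $c$ from $\F$ to promises with
$c(\id)\ne\bot$. It is \emph{initial} if it is constant, with state $s_0$.
We define $c+\delta$ pointwise, provided that $c(\id)+\delta\ne\bot$.

\begin{definition}[Reply]
Let $a$ be an action of domain $d$. A \emph{reply} to $a$ at $c$ is a map
$\nu$ from $\Pd$ to promises such that $\nu(\id)\ne\bot$ and, whenever
$\nu(l)\ne\bot$:
\begin{itemize}
\item $c(l)\ne\bot$, and $a$ leads from the state of $c(l)$ to the state of
$\nu(l)$;
\item $\nu(p_d\,l)\ne\bot$.
\end{itemize}
For each $l$ with $\nu(l)\ne\bot$, the configuration $c[\nu,l]$ is given by
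\[
c[\nu,l](g)=\begin{cases}\nu(g^dl)&\text{if $g$ keeps $d$,}\\
c(g^dl)&\text{if $g$ drops $d$.}\end{cases}
\]
\end{definition}

This is well defined by Lemma~\ref{lem-deriv}. If $c$ stands for the
history $x$, then $c[\nu,l]$ stands for $l(x)\cdot a$.

Let $W$ be a set of configurations. A reply $\nu$ is a \emph{$W$-reply} if
$c[\nu,l]\in W$ for every $l$ with $\nu(l)\ne\bot$. A \emph{$W$-path} is a
finite sequence of steps $c\xrightarrow{\delta}c+\delta$ and
$c\xrightarrow{a}c[\nu,\id]$, where $\nu$ is a $W$-reply to $a$ at $c$. The
set $W$ is \emph{stable} if every $c\in W$ satisfies the following.
\begin{itemize}
\item[(W1)] $c+\delta\in W$ whenever it is defined.
\item[(W2)] Every uncontrollable action enabled in the state of $c(\id)$
has a $W$-reply at $c$.
\item[(W3)] Some $W$-path from $c$ uses only delays and controllable
actions, lasts at least one time unit, and ends at a configuration $c'$
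such that the location of $c'(\id)$ is marked.
\end{itemize}
These conditions are monotone in $W$, so there is a largest stable set
$W^*$. Let $\Hist(W)$ be the set of histories that label a $W$-path from an
initial configuration in $W$.

\begin{lemma}\label{lem-transfer}
Let $x$ label a $W$-path from an initial configuration $c_0$ to $c$. Let
$f\in\F(m,m')$ satisfy $c(f)\ne\bot$. Then $f(x)$ labels a $W$-path from
$c_0$ to a configuration $c'$ such that $c'(g)=c(gf)$ for all
$g\in\F(m')$.
\end{lemma}

\begin{IEEEproof}
We use induction on the length of the path, for all $m$, $m'$ and $f$ at
once. For the empty path, take $c'=c_0$, which is constant. Assume the
claim for a path to $c$ labeled $x$, and add a step to $\hat c$ with
$\hat c(f)\ne\bot$.

Suppose that $\hat c=c+\delta$. Take $c'$ from the induction hypothesis.
Since $c'(\id)=c(f)$, the configuration $c'+\delta$ is defined, and it has
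the required values.

Suppose now that $\hat c=c[\nu,\id]$, where $\nu$ is a $W$-reply to an
action $a$ of domain $d$. If $f$ drops $d$, then $f(x\cdot a)=f^d(x)$.
By~\eqref{eq-comp}, $\hat c(gf)=c(gf^d)$ for all $g\in\F(m')$. The
induction hypothesis for $f^d\in\F(d,m')$ gives the result.

If $f$ keeps $d$, put $l=f^d\in\Pd$. Then $\nu(l)=\hat c(f)\ne\bot$, and so
$c(l)\ne\bot$. By the induction hypothesis for $l\in\F(d,d)$, the history
$l(x)$ labels a $W$-path to some $c'$ with $c'(g)=c(gl)$ for all
$g\in\F(d)$. Define $\nu'(l')=\nu(l'l)$ for $l'\in\Pd$. This is a reply to
$a$ at $c'$. Since $g^dl'\in\F(d)$ for all $g\in\F$, we have
\[
c'[\nu',l']=c[\nu,l'l]\qquad\text{whenever }\nu'(l')\ne\bot .
\]
So $\nu'$ is a $W$-reply, and $f(x\cdot a)=l(x)\cdot a$ labels a $W$-path
to $c[\nu,l]$. Finally, \eqref{eq-comp} gives $c[\nu,l](g)=\hat c(gf)$ for
all $g\in\F(m')$.
\end{IEEEproof}

We next describe the promises that $K^*$ makes. For $y\in K^*$, put
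$\pi(y)=(A(y),\{\delta\ge0\mid y+\delta\in K^*\})$. This is a promise by
Lemma~\ref{lem-deadline}. For $y\notin K^*$, put $\pi(y)=\bot$. For
$x\in K^*$, define
\[
c_x(f)=\pi(f(x)),\qquad \nu_{x,a}(l)=\pi(l(x)\cdot a).
\]

\begin{lemma}\label{lem-correct}
We have $K^*=\Hist(W^*)$. If this set is not empty, then $c_{x_0}$ is the
greatest initial configuration in $W^*$. For $x\in K^*$, an action $a$ has
a $W^*$-reply at $c_x$ if and only if $x\cdot a\in K^*$. In that case,
$\nu_{x,a}$ is the greatest such reply.
\end{lemma}

\begin{IEEEproof}
The set $\Hist(W^*)$ is prefix-closed. It is included in $\Hist(A)$,
because the component $\id$ follows the plant. Paths that start in $W^*$
stay in $W^*$, so (W2) and (W3) give (C) and (L). After a step labeled by
an action of domain $d$, the component $p_d$ equals $\nu(p_d)\ne\bot$, so
Lemma~\ref{lem-transfer} gives (S). Thus $\Hist(W^*)$ is empty or a
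solution, and $\Hist(W^*)\subseteq K^*$.

Conversely, let $x\in K^*$. The configuration $c_x+\delta$ is defined
exactly when $x+\delta\in K^*$, and it then equals $c_{x+\delta}$. If
$x\cdot a\in K^*$, then $\nu_{x,a}$ is a reply at $c_x$, because $K^*$ is
prefix-closed and SNNI. Moreover,
$c_x[\nu_{x,a},l]=c_{l(x)\cdot a}$ whenever $\nu_{x,a}(l)\ne\bot$. By (C)
and (L), the set $\{c_x\mid x\in K^*\}$ is therefore stable. So each
$x\in K^*$ labels a $W^*$-path from the initial configuration
$c_{x_0}\in W^*$ to $c_x$. Hence $K^*=\Hist(W^*)$.

Let $\nu$ be any $W^*$-reply to $a$ at $c_x$, and let $\nu(l)=(s,J)$.
Extend the above path by the step to $c_x[\nu,\id]$, whose value at $l$ is
$\nu(l)$. Lemma~\ref{lem-transfer} with $f=l$ shows that
$(l(x)\cdot a)+\delta\in\Hist(W^*)=K^*$ for all $\delta\in J$. Thus
$x\cdot a\in K^*$ and $\nu\le\nu_{x,a}$. Similarly, every delay $\delta$
promised by an initial configuration in $W^*$ satisfies
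$x_0+\delta\in K^*$.
\end{IEEEproof}

To compute $W^*$, we adapt the regions of~\cite{AD94}. The \emph{timers} of
a promise $(s,J)$ are the numbers $M-v$, one for each clock whose value $v$
in $s$ is at most $M$, together with $\sup J$ if $J$ is bounded. Timers lie
in $[0,M]$ and decrease at rate one. The \emph{discrete part} of a promise
records whether it is $\bot$, its location, which clocks exceed $M$, and
whether $J$ is unbounded, right-open or right-closed. A configuration has
at most $N=|\F|(|X|+1)$ timers.

Two tuples of promises are in the same \emph{region} if they have the same
discrete parts and their timers agree on three things: their integer parts,
which of them are integers, and the order of their fractional parts. We use
two standard properties of this equivalence.
\begin{itemize}
\item Any delay from a tuple can be matched by some delay from an
equivalent tuple, with equivalent results.
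\item If further timers are added to one of two equivalent tuples, then
timers can be added to the other so that they remain equivalent. We call
this the \emph{extension property}.
\end{itemize}

\begin{lemma}\label{lem-regions}
The set $W^*$ is a union of regions and can be computed in exponential
time.
\end{lemma}

\begin{IEEEproof}
Let $W$ be a union of regions. Apart from discrete data, the definitions of
promises and replies only compare a timer, or the difference of two timers,
with an integer. The promises of $c[\nu,l]$ are taken from those of $c$ and
$\nu$. So the region of the pair $(c,\nu)$ determines whether $\nu$ is a
$W$-reply to a given action, and it determines the region of the successor.

By the two properties above, the configurations of $W$ that satisfy
(W1)--(W3) form a union of regions. For (W3), we add one timer that starts
at $1$. This union is found by a search in a graph of regions with $O(N)$
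timers, which has exponential size. Start from all configurations and
repeat this pruning. By monotonicity, no member of $W^*$ is ever removed.
Each round but the last removes a region, and the final set is stable.
\end{IEEEproof}

\begin{lemma}\label{lem-dta}
If $K^*\ne\varnothing$, then a DTA $B$ with $\Hist(B)=K^*$ can be computed
in exponential time.
\end{lemma}

\begin{IEEEproof}
We first make two observations on the greatest $W^*$-reply $\nu$ to an
action at a configuration $c$, when it exists.

First, the region of $(c,\nu)$ depends only on the region of $c$ and on the
action. Indeed, let $(c',\nu')$ be equivalent to $(c,\nu)$, and let $\mu'$
be a $W^*$-reply at $c'$. The extension property gives $\mu$ such that
$(c,\nu,\mu)$ is equivalent to $(c',\nu',\mu')$. Then $\mu\le\nu$, and so
$\mu'\le\nu'$. The region of $(c,\nu)$ can thus be found by enumerating
regions of triples.

Second, each timer of $\nu$ is an integer or has the same fractional part
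as a timer of $c$. Otherwise, all timers with its fractional part are right
endpoints of intervals of $\nu$. Increasing them all slightly would keep
$(c,\nu)$ in its region and give a larger $W^*$-reply.

Now consider a timer of $c_x$, for $x\in K^*$, and the instant at which it
reaches zero. This instant is critical for the events of $x$. That is clear
for a timer that comes from a clock, and it follows from
Lemma~\ref{lem-deadline} for the others. Let $\rho$ be the \emph{latest}
origin of $x$ that has the same fractional part as this instant. The
instant is then $\rho+n$ for an integer $0\le n\le M$.

The automaton $B$ has $N+1$ clocks. Initially, and after each action, its
location stores the region of $c_x$. For each timer, it also stores the
integer $n$ and the name of a clock $y$ that was last reset at $\rho$. The
value of the timer is therefore $n-y$. The initial data are given by
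Lemma~\ref{lem-correct}. The invariant expresses the interval of
$c_x(\id)$, and has the form $y<n$, $y\le n$ or \emph{true}.

After a delay $\delta$, the region of $c_{x+\delta}$ is determined by the
stored data and by the comparisons of the clocks of $B$ with $0,\dots,M$.
Indeed, these comparisons tell which timers remain, what their integer
parts are, and which of them are integers. The order of the fractional
parts follows, since differences of timers do not change. We use the
possible outcomes of these comparisons as mutually exclusive guards.

Under each guard, $B$ allows $a$ if and only if a $W^*$-reply exists, and
it updates the stored region according to the greatest reply. By
Lemma~\ref{lem-correct} and the first observation, this allows exactly the
right actions and yields the right region. Timers that are integers at this
moment are attached to a clock that is reset now. By the second
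observation, every other timer can be attached to the clock of an old timer
with the same fractional part. Its integer $n$ is determined by the guard
and by the region of the pair formed by $c_{x+\delta}$ and the reply. This
maintains the stored data. The numbers of locations and edges are
exponential.
\end{IEEEproof}

Proposition~\ref{prop-hard} and Lemmas~\ref{lem-correct}--\ref{lem-dta}
give the first half of the dichotomy.

\begin{theorem}\label{thm-tame}
For every fixed tame policy, SNNI-CP is EXPTIME-complete. If a plant has a
solution, then its largest solution is the set of histories of a DTA that
can be computed in exponential time.
\end{theorem}

Without clocks, $N$ and $M$ are constants and the number of regions is
polynomial.

\begin{corollary}\label{cor-finite}
For every fixed tame policy, SNNI-CP is in PTIME for plants without clocks.
\end{corollary}

\section{Undecidable Control Problems}\label{sec-wild}

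\subsection{SNNI-CP for Wild Policies}

Fix a wild policy, with a set $Z$ and a closed relay from $m_0$ to $m_0$ as
in Definition~\ref{def-wild}. Fix also a closed walk
$z_0\fl z_1\fl\dots\fl z_{k-1}\fl z_0$ in $Z$ that visits all of $Z$.

We use the following form of the halting problem. An instance consists of
an alphabet $\Gamma$, a relation $V\subseteq\Gamma^2$, and a deterministic
finite automaton $R$. The automaton accepts only words
$\#r_0\#r_1\cdots\#r_n\#$ with \emph{rows} $r_i\in\Gamma^*$, and its
accepting states have no outgoing transitions. The instance is
\emph{positive} if, in some accepted word, all rows have the same length
and the letters at the same place in consecutive rows are related by $V$.

To encode a Turing machine, let each letter give the contents of a tape
square before and after a step. The automaton $R$ checks that each row is a
legal step, that the first row starts from the initial configuration, and
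that the last row halts. The relation $V$ links each step to the next. Thus
the negative instances are not recursively enumerable.

Let $\circ$ be a new symbol, meaning ``nothing'', and let
$\widehat V=V\cup\{(\#,\#),(\circ,\circ)\}$. A \emph{claim} is a pair in
$(\Gamma\cup\{\#,\circ\})^2\setminus\widehat V$.

We build a plant with two phases, and with all locations marked. The
environment writes a candidate word, one row per time unit. The controller
can interrupt it by claiming that there is an error. The plant checks the
claim only against the end of what has been written. SNNI will force the
claim to be correct everywhere.

\smallskip
\noindent\emph{Writing phase.}
For $\gamma\in\Gamma\cup\{\#\}$ and $0\le i<k$, there is an uncontrollable
action $(\gamma,i)$ of domain $z_i$. A \emph{cell} with label $\gamma$
consists of the actions $(\gamma,0),\dots,(\gamma,k-1)$, in this order and
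at a single instant. The plant allows cells at instants
$0=\tau_0<\tau_1<\cdots$, subject to three rules.
\begin{itemize}
\item A cell can start only if the previous one is complete.
\item A cell has label $\#$ exactly when its instant is an integer, and no
integer is skipped.
\item The automaton $R$ has a run on the sequence of labels.
\end{itemize}
A \emph{tape} is a sequence of events obtained in this way. Its last cell
may be incomplete. Every non-empty tape is a chain. Let $e(\sigma)$ be the
instant of the last cell of $\sigma$, or $0$ if $\sigma$ is empty. The next
writing action, if any, occurs no later than $e(\sigma)+1$.

A tape is \emph{final} if its last cell is complete and $R$ accepts its
labels. This phase has only one invariant: after a final tape $\sigma$, the
date cannot exceed $e(\sigma)+1$.

For $\theta\in[0,e(\sigma)]$, let $\lambda(\theta)$ be the label of the
cell at $\theta$, or $\circ$ if there is none. A \emph{fault} of $\sigma$
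is an instant $\theta\in[0,e(\sigma)-1]$ such that
$(\lambda(\theta),\lambda(\theta+1))\notin\widehat V$. A tape has finitely
many faults. The instance is positive if and only if some final tape has no
fault.

The \emph{span} of the cell at $\tau_j$ is $(\tau_{j-1},\tau_j]$, or
$\{0\}$ if $j=0$. A claim $(\alpha,\beta)$ made at time $t$ is
\emph{accurate} on a set $I\subseteq[0,e(\sigma)]$ if
\[
t-2\in I\ \Rightarrow\ \lambda(t-2)=\alpha
\qquad\text{and}\qquad
t-1\in I\ \Rightarrow\ \lambda(t-1)=\beta .
\]

\smallskip
\noindent\emph{Dialogue phase.}
Each domain $d$ has an uncontrollable action $\ask_d$ and, for each claim
$\kappa$, a controllable action $\kappa_d$. The first of these actions to
occur ends the writing phase and starts the \emph{dialogue}. All events of
the dialogue must occur at the same instant $t$. Apart from this, the only
restrictions on these actions and on delays are the following.
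\begin{itemize}
\item[(D1)] The action $\kappa_d$ can occur only immediately after
$\ask_d$, except that $\kappa_{m_0}$ may open the dialogue.
\item[(D2)] All claims in a dialogue are equal.
\item[(D3)] Once a claim $\kappa$ has been made, the only thing that can
follow $\ask_d$ is $\kappa_d$. In particular, time cannot pass.
\item[(D4)] The first claim requires $t\ge2$. If the tape is not empty,
this claim must be accurate on the span of the last cell.
\end{itemize}

These rules define a DTA with four clocks and constants at most $2$. One
clock is never reset. Two clocks are reset alternately at the start of each
cell. With the last label, they suffice to test accuracy in (D4). The
fourth clock is reset at each $\#$ and at the start of the dialogue.

\begin{lemma}\label{lem-pop}
Let $K$ be a solution, let $\sigma$ be a non-empty tape, and let
$t\le e(\sigma)+1$. If $(\sigma,t)\cdot\kappa_{m_0}\in K$, then $t-2$ is a
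fault of $\sigma$.
\end{lemma}

\begin{IEEEproof}
Let $\sigma'$ be a prefix of $\sigma$ and $m$ a domain. Call
$(\sigma',m)$ \emph{committed} if $K$ contains $(\sigma',t)\cdot\kappa_m$
or $(\sigma',t)\cdot\ask_m\cdot\kappa_m$. The pair $(\sigma,m_0)$ is
committed. We show that if $(\sigma',m)$ is committed and
$m\xrightarrow{S}m'$ is a step of the relay, then $(p_S(\sigma'),m')$ is
committed.

For each member of $S$, take a path inside $S$ from that member to a fixed
root. Concatenate these paths, starting with the one from $m'$. This gives
a sequence $d_1\cdots d_h$ with $d_1=m'$, whose set of domains is $S$, and
in which every position has a chain to the last one. By (C), (D3) and (L),
the history that witnesses commitment stays in $K$ when it is extended by
\[
\ask_{d_1}\,\kappa_{d_1}\cdots\ask_{d_h}\,\kappa_{d_h}.
\]
Apply (S) to the last action. By~\eqref{eq-purge}, these $2h$ events are
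kept, and what precedes them undergoes $p_S$. If $m'=m$, the old dialogue
events are kept, and they come right after $p_S(\sigma')$. If $m'\ne m$,
they are erased, and $p_S(\sigma')$ is followed by
$\ask_{m'}\,\kappa_{m'}$. In both cases, prefix closure shows that
$(p_S(\sigma'),m')$ is committed.

Since tapes are chains, $p_S(\sigma')$ is the longest prefix of $\sigma'$
that ends in a domain seen by $S$, or is empty if there is none. Each set
of the relay sees a member of $Z$, so each step erases at most $k-1$
events. No member of $Z$ is seen by all the sets, so a full turn of the
relay erases at least one event of a non-empty tape. Go round the relay
until the tape is empty. A complete cell has $k$ events, so every cell of
$\sigma$ contains the last event of some committed prefix.

By (D4), $t\ge2$ and $\kappa$ is accurate on the span of every cell. These
spans cover $[0,e(\sigma)]$, which contains $t-2$ and $t-1$. Hence
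$(\lambda(t-2),\lambda(t-1))=\kappa\notin\widehat V$.
\end{IEEEproof}

\begin{lemma}\label{lem-pos}
If the instance is positive, then the plant has no solution.
\end{lemma}

\begin{IEEEproof}
Let $\sigma^*$ be a final tape without faults, and suppose that $K$ is a
solution. We show by induction that $(\sigma,e(\sigma))\in K$ for every
non-empty prefix $\sigma$ of $\sigma^*$. For the first event, this follows
from (C).

Suppose that $(\sigma,e(\sigma))\in K$. Two applications of (L) extend this
history to a date at least $e(\sigma)+2$, without uncontrollable actions.
The first action of this extension, if any, has the form $\kappa_{m_0}$.
Since $\sigma$ has no fault, Lemma~\ref{lem-pop} shows that it occurs after
$e(\sigma)+1$. So $(\sigma,t)\in K$ for some $t>e(\sigma)+1$. If
$\sigma\ne\sigma^*$, prefix closure and (C) give the next prefix. If
$\sigma=\sigma^*$, the invariant is violated, which is a contradiction.
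\end{IEEEproof}

\begin{lemma}\label{lem-neg}
If the instance is negative, then the plant has a solution.
\end{lemma}

\begin{IEEEproof}
Let $\dl(\sigma)=\theta+2$ if $\theta$ is the least fault of $\sigma$, and
let $\dl(\sigma)=\infty$ if $\sigma$ has no fault. The faults of a prefix
$\sigma'$ of $\sigma$ are the faults of $\sigma$ that are at most
$e(\sigma')-1$. Hence $\dl(\sigma')\in\{\dl(\sigma),\infty\}$.

For a history of the plant, let $\sigma$ be its tape. Let $t$ be the
instant of its dialogue if one has started, and its date otherwise. Let $K$
consist of the histories in which $t\le\dl(\sigma)$ and the claim, if there
is one, is accurate on all of $[0,e(\sigma)]$. This set is non-empty and
prefix-closed.

\emph{Condition (C).} An action $\ask_d$ changes neither $\sigma$, nor $t$,
nor the claim. Consider a writing action at time $t$. If $\dl(\sigma)$ is
finite, it does not change. Otherwise, every fault of the new tape exceeds
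$e(\sigma)-1$, so the new value of $\dl$ exceeds $e(\sigma)+1\ge t$.

\emph{Condition (L).} In the dialogue phase, give the answer required by
(D3), if any, and wait. In the writing phase, a tape without faults is not
final, because the instance is negative. So the controller can wait
forever. If the tape has a least fault $\theta$, wait until
$\theta+2\le e(\sigma)+1$. Then play $\kappa_{m_0}$ with
$\kappa=(\lambda(\theta),\lambda(\theta+1))$, and wait.

\emph{Condition (S).} A history that ends with a writing action is a chain,
so the purge for its last domain leaves it unchanged. Consider a history
that ends with a dialogue action. Its purge consists of a prefix $\sigma'$
of the tape and a non-empty subword of the dialogue. The plant can wait
until $t$ after $\sigma'$, since $\sigma'$ is equal to $\sigma$ or is not
final. A purge keeps both or neither of two adjacent events of the same
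domain, so (D1)--(D3) still hold. If a claim remains, it is accurate on
$[0,e(\sigma')]$ when $\sigma'$ is not empty, which gives (D4). For the
empty tape we read the accuracy requirement in the definition of $K$ as
vacuous, as in (D4). Finally, $t\le\dl(\sigma)\le\dl(\sigma')$. So the
purged history is in $K$.
\end{IEEEproof}

\begin{theorem}\label{thm-wild}
For every wild policy, SNNI-CP is undecidable, even for plants with four
clocks and all locations marked. Moreover, some such plant has a solution,
but has no solution of the form $\Hist(B)$ with $B$ a DTA.
\end{theorem}

\begin{IEEEproof}
By Lemmas~\ref{lem-pos} and~\ref{lem-neg}, the plant has a solution exactly
when the instance is negative. This proves the first statement.

Given a plant $A$ and a DTA $B$, one can decide whether $\Hist(B)$ is a
solution for $A$. Inclusion in $\Hist(A)$, (C) and (L) are checked on the
region graph of the product of the two deterministic automata, with one
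more clock for (L). Condition (S) is checked by
Proposition~\ref{prop-verif}. If every solvable plant of our reduction had
a solution $\Hist(B)$, then trying all $B$ would enumerate the negative
instances. This is impossible.
\end{IEEEproof}

\subsection{SNNI-CP for Finite Automata}

The previous reduction combines one stack with dense time. With two
independent stacks, clocks are not needed.

\begin{theorem}\label{thm-finite}
There is a policy with eight domains for which SNNI-CP is undecidable for
plants without clocks.
\end{theorem}

\begin{IEEEproof}
The domains are $a_i$, $b_j$ and $m_{ij}$, for $i,j\in\{0,1\}$. Besides the
loops, the flows are
\[
a_0\bifl a_1,\qquad b_0\bifl b_1,\qquad a_i\fl m_{ij},\qquad
b_j\fl m_{ij}.
\]
We reduce from the halting problem of deterministic two-counter machines
started with both counters at zero~\cite{Minsky67}. We may assume that each
step changes exactly one counter by one, according to the control state and
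to which counters are zero. We may also assume that the initial state $q_0$
is not halting and is never entered again.

The actions $\alpha$, $\alpha_0$ and $\alpha_1$ have domains $a_0$, $a_0$
and $a_1$. Likewise, $\beta$, $\beta_0$ and $\beta_1$ have domains $b_0$,
$b_0$ and $b_1$. For each control state $q$, the action $[q]_{ij}$ has
domain $m_{ij}$. Only $\alpha$, $\beta$ and $[q_0]_{00}$ are
uncontrollable.

A \emph{store} is an interleaving of a prefix of
$\alpha\alpha_1\alpha_0\alpha_1\cdots$ with a prefix of
$\beta\beta_1\beta_0\beta_1\cdots$. Its value is $(n,n')$ if these prefixes
have lengths $n+1$ and $n'+1$. A \emph{code} of the machine configuration
$(q,n,n')$ is a store of value $(n,n')$ followed by $[q]_{ij}$, where $i$
and $j$ are the parities of $n$ and $n'$. The code is \emph{legal} if $q$
is not halting and, in case $q=q_0$, we have $n=n'=0$.

The \emph{completion} of a legal code is obtained as follows. If the next
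step is an increment, append the next letter of that counter. Then, in all
cases, append $[q']_{i'j'}$, where $q'$ is the next state and $i',j'$ are
the new parities. The marked words of the plant are the stores and the
completions, and the plant allows exactly their prefixes. A finite
automaton suffices, since it only needs the parities and the zero tests.

The purge of a completion for its last domain is a code of the next
configuration. Indeed, $(i',j')\ne(i,j)$, so $[q]_{ij}$ is erased. After an
increment, all counter letters are kept. After a decrement, the only
counter letter erased is the last one of the decremented counter.

By (C), every solution contains the code $\alpha\beta[q_0]_{00}$. If a
solution contains a code, with some timestamps, then it contains its
completion by (L), and a code of the next configuration by (S). The plant
allows no code of a halting configuration. So there is no solution if the
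machine halts.

Suppose that the machine does not halt. Let $K$ consist of all stores and
all prefixes of completions of codes of reachable configurations, with
arbitrary timestamps and dates. Conditions (C) and (L) are immediate. For
(S), a word that ends with a counter letter is purged to the letters of
that counter, which form a store. A code is purged to itself. A completion
is purged to a code of a reachable configuration. So $K$ is a solution.
\end{IEEEproof}

Table~\ref{tab-summary} collects the results.

\begin{table}[htbp]
\centering
\begin{tabular}{||l||c|c||}\hline\hline
 & Tame policy & Wild policy\\\hline\hline
Verification & in PSPACE (Proposition~\ref{prop-verif})
 & in PSPACE (Proposition~\ref{prop-verif})\\\hline
SNNI-CP & EXPTIME-complete (Theorem~\ref{thm-tame})
 & undecidable (Theorem~\ref{thm-wild})\\\hline
Largest solution & a computable DTA (Theorem~\ref{thm-tame})
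 & not always a DTA (Theorem~\ref{thm-wild})\\\hline
SNNI-CP without clocks & in PTIME (Corollary~\ref{cor-finite})
 & undecidable for some policy (Theorem~\ref{thm-finite})\\\hline\hline
\end{tabular}
\smallskip
\caption{Results for deterministic plants and a fixed policy}
\label{tab-summary}
\end{table}

\section{Conclusion and Future Work}\label{sec-concl}

For deterministic timed plants, three properties of a flow policy coincide:
the policy is tame; SNNI control is decidable; and the largest solution of
every solvable plant is a deterministic timed automaton. Automatic
synthesis therefore extends from two levels to lattices, pipelines and
downgraders, within the same complexity class for each fixed policy. It
fails exactly when the policy lets successive purges unwind a cycle of
events while a message survives.

Two questions remain. The first is to classify the wild policies for plants
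without clocks, where we have shown only that undecidability occurs. The
second is the complexity of control when a tame policy is part of the
input. The bound on $|\F|$ in Lemma~\ref{lem-finite} is large, and we have
not tried to optimize it.

\begin{thebibliography}{99}

\bibitem{AD94} R.~Alur and D.~L. Dill, ``A theory of timed automata,''
\emph{Theoretical Computer Science}, vol.~126, no.~2, pp.~183--235, 1994.

\bibitem{ADL26} \'E.~Andr\'e, S.~D\'epernet, and E.~Lefaucheux, ``Buffered
control for opacity in timed automata,'' arXiv:2606.28170, 2026.

\bibitem{BCLR15} G.~Benattar, F.~Cassez, D.~Lime, and O.~H. Roux, ``Control
and synthesis of non-interferent timed systems,'' \emph{International
Journal of Control}, vol.~88, no.~2, 2015. Also arXiv:1207.4984.

\bibitem{HLLMY05} N.~Ben Hadj-Alouane, S.~Lafrance, F.~Lin, J.~Mullins, and
M.~Yeddes, ``On the verification of intransitive noninterference in
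multilevel security,'' \emph{IEEE Transactions on Systems, Man, and
Cybernetics, Part B}, vol.~35, no.~5, 2005.

\bibitem{BDG10} E.~Best, P.~Darondeau, and R.~Gorrieri, ``On the
decidability of non interference over unbounded Petri nets,''
arXiv:1102.5585, 2011.

\bibitem{EMSW11} S.~Eggert, R.~van~der Meyden, H.~Schnoor, and T.~Wilke,
``The complexity of intransitive noninterference,'' in \emph{IEEE Symposium
on Security and Privacy}, 2011. Extended version: arXiv:1308.1204.

\bibitem{FS05} B.~Finkbeiner and S.~Schewe, ``Uniform distributed
synthesis,'' in \emph{LICS}, 2005.

\bibitem{FG01} R.~Focardi and R.~Gorrieri, ``Classification of security
properties (Part~I: Information flow),'' in \emph{Foundations of Security
Analysis and Design}, LNCS 2171, 2001.

\bibitem{GMR07} G.~Gardey, J.~Mullins, and O.~H. Roux, ``Non-interference
control synthesis for security timed automata,'' \emph{Electronic Notes in
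Theoretical Computer Science}, vol.~180, no.~1, 2007.

\bibitem{GM82} J.~A. Goguen and J.~Meseguer, ``Security policies and
security models,'' in \emph{IEEE Symposium on Security and Privacy}, 1982.

\bibitem{HY87} J.~T. Haigh and W.~D. Young, ``Extending the noninterference
version of MLS for SAT,'' \emph{IEEE Transactions on Software Engineering},
vol.~13, no.~2, 1987.

\bibitem{JLS08} M.~Jurdzi\'nski, F.~Laroussinie, and J.~Sproston, ``Model
checking probabilistic timed automata with one or two clocks,''
\emph{Logical Methods in Computer Science}, vol.~4, no.~3, 2008.

\bibitem{Minsky67} M.~L. Minsky, \emph{Computation: Finite and Infinite
Machines}. Prentice-Hall, 1967.

\bibitem{MS97} M.~Mukund and M.~Sohoni, ``Keeping track of the latest
gossip in a distributed system,'' \emph{Distributed Computing}, vol.~10,
no.~3, 1997.

\bibitem{PR90} A.~Pnueli and R.~Rosner, ``Distributed reactive systems are
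hard to synthesize,'' in \emph{FOCS}, 1990.

\bibitem{RW87} P.~J. Ramadge and W.~M. Wonham, ``Supervisory control of a
class of discrete event processes,'' \emph{SIAM Journal on Control and
Optimization}, vol.~25, no.~1, 1987.

\bibitem{Rushby92} J.~Rushby, ``Noninterference, transitivity, and
channel-control security policies,'' SRI International, Tech. Rep.
CSL-92-02, 1992.

\bibitem{YLH09} M.~Yeddes, F.~Lin, and N.~Ben Hadj-Alouane, ``Modifying
security policies for the satisfaction of intransitive non-interference,''
\emph{IEEE Transactions on Automatic Control}, vol.~54, no.~8, 2009.

\end{thebibliography}

\end{document}
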